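# On the rate of convergence of fully connected sigmoid networks with a single trained weight matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares estimates based on fully connected sigmoid networks of fixed depth avoid the curse of dimensionality in hierarchical composition models. The known proofs adapt a separate group of layers to each level of the model. We ask how many layers really have to be learned, and which ones. We show that, whatever the number of levels, it suffices to fit the biases of the first layer and one hidden weight matrix. All other weights can be fixed before any data are seen, with no change in the rate of convergence or in the order of the width. The position of the trained matrix matters. The last hidden matrix suffices for all levels and dimensions if and only if all components of the model have smoothness at least two (provided the components are not all univariate). Below this threshold we determine the exponent of the best possible rate.

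## 1 Introduction

Deep neural networks (DNNs) are often not trained as a whole. In fine-tuning, most weights are frozen and only the biases or the top layers are fitted to the new task. Statistical theory usually optimizes all weights, and explains the benefit of depth by a level-by-level match between the network and the target. This suggests that a target with many levels needs many trained layers. We show that it does not.

### 1.1 Nonparametric regression

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed with values in $\mathbb R^d\times\mathbb R$. We assume
$$\operatorname{supp}(X)\subseteq[-a,a]^d\qquad\text{and}\qquad \mathbf E\exp(c_1Y^2)<\infty \tag{1}$$
for some $a\ge1$ and $c_1>0$. An estimate $m_n$ of the regression function $m(x)=\mathbf E\{Y\mid X=x\}$ is judged by its $L_2$ error $\int|m_n-m|^2\,d\mathbf P_X$.

### 1.2 Neural networks

Let $\sigma(t)=1/(1+e^{-t})$ act componentwise. A fully connected network with $L$ hidden layers of width $r$ is a function
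$$f(x)=W_L\,\sigma\big(W_{L-1}\,\sigma(\cdots\sigma(W_0x+b_0)\cdots)+b_{L-1}\big)+b_L .$$
Here $W_0$ is an $r\times d$ matrix, $W_L$ is a $1\times r$ matrix, and $W_1,\dots,W_{L-1}$ are $r\times r$ matrices, which we call the *hidden matrices*. The entries of all $W_j$ and $b_j$ are the *parameters*. The class $\mathcal F(L,r,\alpha)$ consists of the networks with all parameters in $[-\alpha,\alpha]$.

### 1.3 Least squares estimator with frozen weights

Let $\vartheta$ be the parameter vector of a network in $\mathcal F(L,r,\alpha)$, and let $\mathcal T$ be a set of parameter positions. We write $\mathcal F_\vartheta(\mathcal T)$ for the networks in $\mathcal F(L,r,\alpha)$ whose parameters agree with $\vartheta$ outside $\mathcal T$. The parameters in $\mathcal T$ are *trained* and the others are *frozen*. Given a bound $C$ on $|m|$, we set
$$m_n=\arg\min\Big\{\frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2:\ f\in\mathcal F_\vartheta(\mathcal T),\ \|f\|_{\infty,[-a,a]^d}\le C+1\Big\}. \tag{2}$$

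### 1.4 Curse of dimensionality

**Definition 1.** Let $p=q+s$ with $q\in\mathbb N_0$ and $0<s\le1$. For $g:\mathbb R^K\to\mathbb R$, let $\|g\|_{(p)}$ be the maximum of the supremum norms of the partial derivatives of order at most $q$ and of the $s$-Hölder constants of those of order $q$.

If only $\|m\|_{(p)}\le C$ is known, the optimal rate is $n^{-2p/(2p+d)}$ [20]. The following structure, taken from [7, 8], removes $d$ from the exponent.

**Definition 2.** Let $\mathcal P\subset[1,\infty)\times\mathbb N$ be finite and nonempty, and let $C\ge1$. The class $\mathcal H(0,\mathcal P,C)$ consists of the coordinate functions on $\mathbb R^d$. For $\ell\ge1$, the class $\mathcal H(\ell,\mathcal P,C)$ of *hierarchical composition models of level $\ell$* consists of all functions $g(f_1,\dots,f_K)$ with
$$(p,K)\in\mathcal P,\qquad \|g\|_{(p)}\le C,\qquad f_1,\dots,f_K\in\mathcal H(\ell-1,\mathcal P,C).$$

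Let $p_{\min}$ be the smallest smoothness and $K_{\max}$ the largest order in $\mathcal P$, and put
$$\gamma=\min_{(p,K)\in\mathcal P}\frac pK,\qquad \phi_n=\max_{(p,K)\in\mathcal P}n^{-\frac{2p}{2p+K}}=n^{-\frac{2\gamma}{2\gamma+1}}.$$

### 1.5 Related results for DNNs

Dimension-free rates under composition assumptions were proved for sparse networks in [1, 16] and for fully connected ReLU networks in [7]. Our starting point is the result of Langer [8]. It states that truncated least squares over $\mathcal F(L,r_n,\alpha_n)$ has error $O((\ln n)^3\phi_n)$, where $L$ is proportional to $\ell$, $r_n\asymp n^{1/(4\gamma+2)}$, and $\alpha_n$ is polynomial in $n$. Later work treats smooth activations at a depth independent of the smoothness [10], uniform convergence in composition models [4], and compositions on low-dimensional sets [11]. The estimates in these papers optimize all layers.

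Less is known when weights are frozen. Rates for networks in which only the output weights are computed by least squares appear in [3], for smooth functions and projection pursuit. In [17], Lipschitz functions are approximated with few target-dependent parameters, each of which carries very many bits. Training only the biases is a popular fine-tuning method [2] and gives universal approximation in random networks [21]. Frozen networks can also reproduce a given network if normalization parameters [5] or low-rank updates [22] are adapted throughout their layers. We know of no result that gives the rate $\phi_n$, at the width of [8], with one trained matrix, or that says where this matrix may be placed.

### 1.6 Main result in this article

Suppose that the biases and the input and output weights may be trained. These are only $O(r)$ parameters. For the best choice of the frozen weights we obtain the following orders.

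| Trained hidden matrices | Approximation error | $L_2$ error at width $r_n$ |
|---|---|---|
| none | $r^{-\gamma}$ | $\phi_n^{1/2}$ |
| the last one | $r^{-\gamma\min\{p_{\min},2\}}$ | $\phi_n^{\min\{p_{\min},2\}/2}$ |
| one suitably placed matrix | $r^{-2\gamma}$ | $\phi_n$ |
| all | $r^{-2\gamma}$ | $\phi_n$ |

Each row has a matching lower bound. In the second row, for $K_{\max}\ge2$, the exponents match up to any $\varepsilon>0$ once $\ell$ and $d$ are large. In the other rows, for $d\ge K_{\max}$, the bounds match up to logarithmic factors.

The construction stores a coarse copy of the *whole* model in one bias vector. Frozen layers evaluate this copy and thereby locate the arguments of all components. A single matrix can then supply the missing detail for all levels at once.

Several tools are borrowed. A coarse cell selects a block of fine coefficients already in [7], there for one component at a time. We also use the product formula of [9], the splitting of polynomials of Paterson and Stockmeyer [13], and a hyperbolic truncation in the spirit of Smolyak [19]. The lower bound combines the discriminator method of Hajnal et al. [6] with hypercontractivity. Approximating polynomials by difference quotients of $\sigma$ is classical [14, 15].

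### 1.7 Notation and outline

We write $e_\omega(y)=\exp(\mathrm i\,\omega^\top y)$ for $\omega\in\mathbb Z^K$. Networks represent complex numbers by their real and imaginary parts. Truncation at $\pm\beta$ is denoted by $[\,\cdot\,]_\beta$. Constant factors $c,c'$ and the constants in $O(\cdot)$ may depend on all fixed quantities, such as $d,\ell,L,\mathcal P,a,C$. They never depend on $n$, $r$, $\vartheta$ or the particular member of $\mathcal H(\ell,\mathcal P,C)$.

Section 2 states the main result. Section 3 contains the constructions and Section 4 the lower bounds. Section 5 combines them.

## 2 Main result

**Theorem 1.** *There are an absolute constant $c_0$ and a constant $B_0$, depending only on $\mathcal P$, with the following property. Let $d,\ell\in\mathbb N$ and choose*

1. *a fixed depth $L\ge c_0\ell$,*
2. *$r_n=\lceil c_2\max_{(p,K)\in\mathcal P}n^{K/(2(2p+K))}\rceil$ with $c_2>0$,*
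3. *$\alpha_n=r_n^B$ with $B\ge B_0$.*

**a)** *There are an index $j\in\{1,\dots,L-1\}$ and frozen weights $\vartheta_n$ such that, for every distribution with (1) and $m\in\mathcal H(\ell,\mathcal P,C)$, the estimate (2) with $\mathcal T=\{b_0,W_j\}$ satisfies, for large $n$,*
$$\mathbf E\int|m_n-m|^2\,d\mathbf P_X\le c\,(\ln n)^3\phi_n .$$

**b)** *There are frozen weights $\vartheta_n$ such that, for the same distributions, the estimate (2) with $\mathcal T=\{b_0,W_{L-1}\}$ satisfies, for large $n$,*
$$\mathbf E\int|m_n-m|^2\,d\mathbf P_X\le c\,(\ln n)^3\phi_n+c\,\phi_n^{p_{\min}/2}.$$

**c)** *Let $K_{\max}\ge2$ and $\varepsilon>0$, and let $\ell$ and $d$ exceed a constant that depends only on $\mathcal P,B,\varepsilon$. Let $\mathcal T$ contain all parameters except $W_1,\dots,W_{L-2}$. Then, for large $n$ and every $\vartheta$, there is an $m\in\mathcal H(\ell,\mathcal P,C)$ such that*
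$$\int_{[0,1]^d}|f-m|^2\,dx\ge\phi_n^{p_{\min}/2+\varepsilon}\qquad\text{for all }f\in\mathcal F_\vartheta(\mathcal T).$$
*Under the uniform design this bound therefore holds for every estimate with values in $\mathcal F_\vartheta(\mathcal T)$.*

**Remark 1.** By b), the last hidden matrix gives the rate of [8] if $p_{\min}\ge2$. By c), it loses a power of $n$ if $p_{\min}<2$, however the frozen weights are chosen. Since $B_0$ does not depend on $\ell$ or $d$, all three parts apply to the same architecture.

**Remark 2.** Parts a) and b) also hold, with the same proof, if the supremum norm constraint in (2) is dropped and the minimizer is truncated at $c\ln n$, as in [8]. Part c) concerns the networks themselves and makes no claim about their truncations.

**Remark 3.** The frozen weights are constructed, not random, and (2) remains a nonconvex problem. We do not know whether $b_0$ can be frozen as well.

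## 3 Approximation of hierarchical composition models by partly frozen DNNs

**Theorem 2.** *There are an absolute constant $c_0$ and a constant $B_0=B_0(\mathcal P)$ such that the following holds for fixed $L\ge c_0\ell$, large $r$ and $\alpha\ge r^{B_0}$.*

**a)** *There is an index $j$, independent of $r$, such that for each $k\in\{0,\dots,r\}$ there are $\vartheta$ and a set $\mathcal T$, consisting of $b_0$ and $k$ columns of $W_j$, with*
$$\sup_{m\in\mathcal H(\ell,\mathcal P,C)}\ \inf_{f\in\mathcal F_\vartheta(\mathcal T)}\|f-m\|_{\infty,[-a,a]^d}\le c\,((k+1)r)^{-\gamma}.$$

**b)** *For $\mathcal T=\{b_0,W_{L-1}\}$ there is a $\vartheta$ with*
$$\sup_{m\in\mathcal H(\ell,\mathcal P,C)}\ \inf_{f\in\mathcal F_\vartheta(\mathcal T)}\|f-m\|_{\infty,[-a,a]^d}\le c\,r^{-\gamma\min\{p_{\min},2\}}.$$

The proof rests on three lemmas. "Periodic" means $2\pi$-periodic in each variable.

**Lemma 1.** *Let $g:\mathbb R^K\to\mathbb R$ be periodic with $\|g\|_{(p)}<\infty$, and let $M\ge1$ be real. There is a real trigonometric polynomial $J_Mg=\sum_{\|\omega\|_\infty<M}\theta_\omega e_\omega$ with $|\theta_\omega|\le\|g\|_\infty$, $\|J_Mg\|_{(p)}\le c\|g\|_{(p)}$ and*
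$$\|\partial^{\mathbf j}(g-J_Mg)\|_\infty\le c\,\|g\|_{(p)}M^{|\mathbf j|-p}\qquad(|\mathbf j|<p).$$

**Proof.** Take a real even Schwartz function $\psi$ whose Fourier transform has values in $[0,1]$, equals one near the origin and is supported in $(-1,1)^K$. Put $J_Mg(y)=\int g(y-t/M)\psi(t)\,dt$. The statements on the frequencies, the coefficients and the norm are immediate.

The integral of $\psi$ is one and its higher moments vanish. Expanding $\partial^{\mathbf j}g(y-t/M)$ around $y$ to order $q-|\mathbf j|$ leaves a remainder of at most $c\|g\|_{(p)}\|t/M\|^{p-|\mathbf j|}$. Integration against $\psi$ gives the last bound. ∎

**Lemma 2.** *Let $N_1,N_2\ge1$ and $M^K=O(N_1N_2)$. There are sets $\Omega,\Omega'\subset\mathbb Z^K$ with $|\Omega|=O(N_1)$, $|\Omega'|=O(N_2)$ and elements of norm $O(N_1N_2)$ such that, for all coefficients vanishing outside $\{\|\omega\|_\infty<M\}$,*
$$\sum_\omega\theta_\omega e_\omega=\sum_{\omega\in\Omega}e_\omega\cdot\Big(\sum_{\omega'\in\Omega'}\theta_{\omega+\omega'}e_{\omega'}\Big).$$

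**Proof.** Let $b=\lceil N_2^{1/K}\rceil$, $\Omega'=\{0,\dots,b-1\}^K$ and $\Omega=b\mathbb Z^K\cap[-M-b,M]^K$. Divide each coordinate of a frequency by $b$ with remainder. ∎

Call a map, which may depend on $r$, *realizable* if for every $A>0$ and all large $r$ it is approximated uniformly within $r^{-A}$ by a vector-valued sigmoid network with

- a number of layers bounded by an absolute constant,
- $O(r)$ neurons per layer, and
- parameters bounded by $r^{B}$, where $B$ depends only on $A$ and $\mathcal P$.

In this section "polynomially bounded" means $O(r^{B})$ for such a $B$.

Boundedly many realizable maps can be computed side by side. The composition of two realizable maps is realizable if the outer one is realizable on a $1/r$-neighbourhood of the range of the inner one and has a polynomially bounded Lipschitz constant there. Indeed, we realize the inner map more accurately and merge its output layer with the input layer of the outer map.

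We also need a partition of unity. For an equidistant grid $t_0<\dots<t_N$ with mesh $h$, put
$$\rho_i(t)=\sigma\big(r(t-t_i)/h\big)-\sigma\big(r(t-t_{i+1})/h\big),$$
where the first term is replaced by $1$ for $i=0$ and the second by $0$ for $i=N$. On $[t_0,t_N]$ we have
$$\rho_i\ge0,\qquad\sum_i\rho_i=1,\qquad\rho_i(t)\le e^{-r}\ \text{ if }|t-t_i|\ge2h. \tag{3}$$

**Lemma 3.** *The following maps are realizable.*

**a)** *Any $O(r)$ products, each of a fixed number of polynomially bounded inputs. One hidden layer suffices, and each output is a linear combination, without constant term, of $O(1)$ neurons.*

**b)** *The map $y\mapsto(e_\omega(y))_{\omega\in\Omega}$ on $[-3,3]^K$, where $K\le K_{\max}$ and $\Omega\subset\mathbb Z^K$ has $O(r)$ elements of norm $O(r^2)$.*

In a), the exponent $B$ also depends on the number of factors. In all our applications this number depends only on $A$ and $\mathcal P$.

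**Proof.** a) For $t$ factors choose $u_t$ with $\sigma^{(t)}(u_t)\neq0$. The sum $\sum_{\epsilon\in\{\pm1\}^t}\epsilon_1\cdots\epsilon_t(\epsilon^\top z)^i$ vanishes for $i<t$ and equals $2^tt!\,z_1\cdots z_t$ for $i=t$. Taylor's formula gives
$$\frac{R^t}{2^t\sigma^{(t)}(u_t)}\sum_{\epsilon\in\{\pm1\}^t}\epsilon_1\cdots\epsilon_t\,\sigma\Big(u_t+\frac{\epsilon^\top z}R\Big)=z_1\cdots z_t+O\Big(\frac{\|z\|_\infty^{t+1}}R\Big). \tag{4}$$
Let $R$ be a large power of $r$.

b) First consider $O(r)$ univariate functions $u$ on an interval of length between $1$ and $6$, with $\|u^{(i)}\|_\infty=O(r^{(i+1)/2})$ for each $i$. Use (3) with $N=r$, and let $P_i$ be the Taylor polynomial of $u$ at $t_i$ of degree $D-1$. Then
$$\Big\|u-\sum_i\rho_iP_i\Big\|_\infty=O(r^{(1-D)/2}).$$
Take $D>2A+1$. By a), two hidden layers compute the $O(r)$ functions $\rho_i(t)(t-t_i)^{i'}$, $i'<D$, to any polynomial accuracy. The Taylor coefficients are polynomially bounded and enter only the output layer. So all the functions $u$ are jointly realizable.

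This applies to $\cos$ and $\sin$. With $b=\lceil r^{1/4}\rceil$, it also applies to the Chebyshev polynomials $T_k$ and $U_{k-1}$, $k\le b$, on $[-1-1/r,1+1/r]$. By Markov's inequality their $i$-th derivatives are at most $b^{2i+1}$ on $[-1,1]$. Taylor expansion at $\pm1$ extends this bound to the larger interval, up to a constant factor. Since
$$e^{\mathrm ikt}=T_k(\cos t)+\mathrm i\sin t\;U_{k-1}(\cos t),$$
three layers lead from $e^{\mathrm it}$ to all $e^{\mathrm ikt}$ with $k\le b$.

Nine repetitions give $\exp(\mathrm ikb^it)$ for all $k\le b$ and $0\le i\le8$, where $t$ is any coordinate of $y$. As $b^9\ge r^{9/4}$, each $e_\omega(y)$ with $\omega\in\Omega$ is a product of $9K$ such numbers or their conjugates. A last application of a) completes the proof. ∎

**Proof of Theorem 2.** There are five steps.

*Step 1: Reductions and conventions.* A model is a tree. Each node $v$ has a component $g_v$ of type $(p_v,K_v)$, an argument vector $y_v=y_v(x)$ and a value $h_v=g_v(y_v)$. The entries of $y_v$ are the values of the children of $v$, or coordinates of $x$ at level one. At the root $o$ we have $h_o=m$.

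There are finitely many choices of the tree, the types and the input coordinates. We build one network for each choice, place these networks side by side and add their outputs. The choices that do not belong to $m$ receive the components $g_v=0$. Hence it is enough to treat one fixed choice.

After rescaling we may assume $x\in[-1,1]^d$ and $|g_v|\le1$. Let $\kappa:\mathbb R^K\to[0,1]$ be smooth, equal to one on $[-1,1]^K$ and supported in $(-\pi,\pi)^K$. Replacing $g_v$ by the periodization of $\kappa g_v$ does not change $m$. Thus all $g_v$ are periodic with $\|g_v\|_{(p_v)}\le c$. In particular they are Lipschitz continuous.

It suffices to use $O(r)$ neurons per layer and $O(k)$ trained columns, because $r$ and $k$ can then be replaced by $\lfloor r/c\rfloor$ and $\lfloor k/c\rfloor$. If $\lfloor k/c\rfloor=0$, the network of Step 2 already proves a).

All blocks are realized with the same accuracy $r^{-A}$. Values needed later are carried forward by (4) with $t=1$, which changes them by $O(r^{-A})$. Such layers also pad the depth to $L$.

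Below, $\tilde h_v$ and $\hat h_v$ denote the numbers that the network *actually produces*. Each new quantity is obtained from earlier such numbers, from $x$ and from stored coefficients by a map with a polynomially bounded Lipschitz constant, whose exponent depends only on $\mathcal P$. We can therefore fix $A=A(\mathcal P)$ so that every realization error is $O(r^{-2\gamma})$. Errors pass from one level to the next only through the Lipschitz constants of the true $g_v$.

Each parameter of the final network arises from two adjacent blocks and a polynomially bounded linear map between them. This gives the bound $r^{B_0}$ with $B_0=B_0(\mathcal P)$. Each level costs an absolute number of layers, which gives the depth $c_0\ell$.

*Step 2: A coarse pass.* Put
$$\eta=r^{-\gamma},\qquad M_v=r^{\gamma/p_v},\qquad\tilde g_v=J_{M_v}g_v,\qquad\delta_v=g_v-\tilde g_v .$$
Then $M_v^{K_v}\le r$ and $\|\delta_v\|_\infty\le c\eta$. Since $p_v\ge1$, we also have $\eta\le1/M_v$.

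The polynomials $\tilde g_v$ are described by $O(r)$ real numbers $\theta\in[-1,1]$. For each of them we use a first-layer neuron with zero input weights and bias $\sigma^{-1}(1/2+\theta/4)$. Its output is a fixed affine function of $\theta$. This is the only use of the trained vector $b_0$.

By Lemma 3, a frozen block evaluates a trigonometric polynomial when given its coefficients and its argument. We apply such blocks level by level. The block for $v$ receives the vector $\tilde y_v$ of the values produced for the children of $v$, with $\tilde y_v=y_v$ at level one, and produces
$$\tilde h_v=\tilde g_v(\tilde y_v)+O(\eta^2). \tag{5}$$
Hence $|\tilde h_v-h_v|\le c\eta+c\|\tilde y_v-y_v\|_\infty$. Induction over the levels gives
$$|\tilde h_v-h_v|\le c_3\eta,\qquad\|\tilde y_v-y_v\|_\infty\le c_3\eta . \tag{6}$$
In particular, all $\tilde y_v$ lie in $[-2,2]^{K_v}$ for large $r$.

*Step 3: Proof of a).* Let $1\le k\le r$, $N_v=\lfloor k^{\gamma/p_v}\rfloor$ and $D=c_3+3$. Then $1\le N_v\le M_v$. The grid of mesh $1/N_v$ in $[-2,2]^{K_v}$ has $O(k)$ points $z$. Let $\chi_{v,z}$ be the corresponding tensor products of the functions in (3).

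For each $z$ consider the function
$$t\mapsto\kappa(t)\,\delta_v(z+Dt/N_v).$$
Its norm $\|\cdot\|_{(p_v)}$ is $O(N_v^{-p_v})$. Indeed, by Lemma 1 a derivative of order $i<p_v$ of the second factor is $O(N_v^{-i}M_v^{i-p_v})=O(N_v^{-p_v})$. The Hölder constants of the highest derivatives are $O(N_v^{-p_v})$ because $\|\delta_v\|_{(p_v)}\le c$.

Periodize this function, apply $J_{M_v}$, and substitute $t=N_v(y-z)/D$. We obtain a bounded function
$$P_{v,z}(y)=\sum_{\|\omega\|_\infty<M_v}\theta_{v,\omega,z}\,e_{N_v\omega}(y/D),\qquad|\theta_{v,\omega,z}|\le c,$$
with
$$|P_{v,z}(y)-\delta_v(y)|\le c\,(N_vM_v)^{-p_v}\le c'(kr)^{-\gamma}\qquad\text{if }\|y-z\|_\infty\le D/N_v. \tag{7}$$
The frequencies do not depend on $z$.

After the coarse pass, two frozen layers compute $\chi_{v,z}(\tilde y_v)$ for all $v$ and $z$. The next matrix, which we call $W_j$, forms the $O(r)$ numbers
$$\xi_{v,\omega}=\sum_z\theta_{v,\omega,z}\,\chi_{v,z}(\tilde y_v)$$
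for all nodes simultaneously and feeds them into a carrying layer. By Lemma 3 a), the entries that depend on $m$ lie in $O(k)$ fixed columns of $W_j$, and $b_j$ does not depend on $m$.

Now let $\|y-y_v\|_\infty\le1/N_v$. By (3) and (6), every $z$ satisfies $\chi_{v,z}(\tilde y_v)\le e^{-r}$ or $\|y-z\|_\infty\le(1+c_3+2)/N_v=D/N_v$. Thus (7) yields
$$\tilde g_v(y)+\sum_\omega\xi_{v,\omega}\,e_{N_v\omega}(y/D)=\tilde g_v(y)+\sum_z\chi_{v,z}(\tilde y_v)P_{v,z}(y)=g_v(y)+O((kr)^{-\gamma}). \tag{8}$$

A second frozen pass runs through the tree again. It evaluates the left side of (8) by Lemma 3 and produces values $\hat h_v$ from arguments $\hat y_v$. Suppose that $\|\hat y_v-y_v\|_\infty=O((kr)^{-\gamma})$, which is true at level one. For large $r$ this is at most $k^{-\gamma}\le1/N_v$. So (8) applies at $\hat y_v$ and gives $|\hat h_v-h_v|=O((kr)^{-\gamma})$. By induction this holds at the root, which proves a).

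*Step 4: An expansion around the coarse pass.* In b) there is no room for a second pass after the trained matrix, so we replace it by an expansion. Put $\tau=\min\{p_{\min},2\}$. For $\tau=1$ the claim follows from (6). Let $\tau>1$ and $\beta=1-1/\tau\in(0,1/2]$. Note that
$$1+2\beta-\tau=(\tau-1)(2-\tau)/\tau\ge0. \tag{9}$$

For $\lambda\ge1$ put $\delta_v^\lambda=J_Mg_v-\tilde g_v$ with $M=(\lambda r)^{\gamma/p_v}$. Then $\delta_v^1=0$ and $M^{K_v}\le\lambda r$. Since $1-1/p_v\ge\beta$, Lemma 1 gives
$$\|\delta_v-\delta_v^\lambda\|_\infty\le c(\lambda r)^{-\gamma},\qquad\|\partial_i(\delta_v-\delta_v^\lambda)\|_\infty\le c(\lambda r)^{-\gamma\beta}. \tag{10}$$

The gradient of $g_v$ is bounded and Hölder continuous with exponent $\tau-1$. By (5) and (6),
$$h_v-\tilde h_v=\delta_v(\tilde y_v)+\nabla g_v(\tilde y_v)^\top(y_v-\tilde y_v)+O(\eta^\tau).$$
Let $\Pi(v)$ be the set of pairs $(u,i)$ such that the path from the root to $v$ goes from $u$ to its $i$-th child. Solving the recursion gives
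$$m(x)=\tilde h_o+\sum_v\delta_v(\tilde y_v)\prod_{(u,i)\in\Pi(v)}\partial_ig_u(\tilde y_u)+O(\eta^\tau).$$

Insert $\partial_ig_u=\partial_i\tilde g_u+\partial_i\delta_u$ and multiply out. By (10) with $\lambda=1$, a term with two or more factors $\partial_i\delta_u$ is $O(\eta^{1+2\beta})$, hence $O(\eta^\tau)$ by (9). Therefore
$$m(x)=\tilde h_o+\sum_vw_v\,\delta_v(\tilde y_v)+\sum_v\sum_{(u,i)\in\Pi(v)}w_{v,u}\,\partial_i\delta_u(\tilde y_u)\,\delta_v(\tilde y_v)+O(\eta^\tau). \tag{11}$$
Here $w_v$ is the product of the numbers $\partial_{i'}\tilde g_{u'}(\tilde y_{u'})$ over $(u',i')\in\Pi(v)$, and $w_{v,u}$ is the same product without the factor for $u$.

Frozen layers compute these factors from the coefficients stored in $b_0$ and multiply them one at a time. All partial products are bounded, so the errors grow only by constant factors.

*Step 5: Proof of b).* We approximate (11) by $O(r)$ products of linear forms in $O(r)$ features. In the first sum replace $\delta_v$ by $\delta_v^r$, at a cost of $O(\eta^2)$. Lemma 2 with $N_1=N_2=r$ writes $\delta_v^r$ as a sum of $O(r)$ products of two linear forms in $O(r)$ exponentials.

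Treating both factors of the double sum in this way would give $r^2$ products. Instead we resolve the first factor less finely when it multiplies a smaller part of the second. Let $I$ be the smallest integer with $2^{7I}>r$. For $0\le t<I$ put
$$F_t=\partial_i\delta_u^{\,r2^{-7t}}(\tilde y_u),\qquad G_t=\big(\delta_v^{\,2^{4t+4}}-\delta_v^{\,2^{4t}}\big)(\tilde y_v).$$
Omitting the arguments, we have
$$\partial_i\delta_u\cdot\delta_v-\sum_{t<I}F_tG_t=\sum_{t<I}(\partial_i\delta_u-F_t)\,G_t+\partial_i\delta_u\cdot\big(\delta_v-\delta_v^{\,2^{4I}}\big).$$
By (10) and $\beta\le1/2$, the $t$-th term on the right is bounded by
$$c\,(r^22^{-7t})^{-\gamma\beta}(r2^{4t})^{-\gamma}\le c\,\eta^{1+2\beta}2^{-\gamma t/2}.$$
The last term is $O(\eta^{\beta+1+4/7})=O(\eta^{1+2\beta})$, because $2^{4I}>r^{4/7}$. By (9), the total error is $O(\eta^\tau)$.

Apply Lemma 2

- to $F_t$ with $N_1=r2^{-6t}$ and $N_2=r2^{-t}$, and
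- to $G_t$ with $N_1=2^{5t}$ and $N_2=r2^{-t}$.

Since $2^{7t}\le r$, all four numbers lie between $1$ and $r2^{-t}$. Thus $F_tG_t$ is a sum of $O(r2^{-6t}\cdot2^{5t})=O(r2^{-t})$ products of four linear forms in $O(r2^{-t})$ exponentials. Summation over $t$ gives $O(r)$ products and $O(r)$ exponentials. The frequencies are $O(r^2)$ and do not depend on $m$.

Let $Z$ be the vector consisting of $1$, $\tilde h_o$, all $w_v$ and $w_{v,u}$, and the real and imaginary parts of all these exponentials. It has $O(r)$ bounded entries and is computed by frozen layers. Take real parts and pad short products with factors $1$. We have then shown that
$$m(x)=\sum_{\mu=1}^{H}\ \prod_{i=1}^5a_{\mu,i}^\top Z+O(\eta^\tau),$$
where $H=O(r)$ does not depend on $m$, and the real vectors $a_{\mu,i}$ have entries $O(r^2)$ and do not depend on $x$.

Let layer $L-1$ carry $Z$, and let layer $L$ compute the products by (4) with five factors. The vectors $a_{\mu,i}$ enter only $W_{L-1}$. The biases $b_{L-1}$ and the output weights are those of (4) and do not depend on $m$. This proves b). ∎

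## 4 Lower bounds for partly frozen DNNs

**Theorem 3.** *Fix $L\ge2$ and $B>0$. Let $r$ be large, $1\le\alpha\le r^B$ and $S\ge r$, and let $\vartheta$ be arbitrary.*

**a)** *If $d\ge K_{\max}$ and $|\mathcal T|\le S$, there is an $m\in\mathcal H(\ell,\mathcal P,C)$ with*
$$\inf_{f\in\mathcal F_\vartheta(\mathcal T)}\int_{[0,1]^d}|f-m|\,dx\ge c\,(S\ln r)^{-\gamma}.$$

**b)** *Let $K_{\max}\ge2$ and $\delta>0$, and let $\ell$ and $d$ exceed a constant that depends only on $\mathcal P,B,\delta$. If $\mathcal T$ contains at most $S$ entries of $W_0,b_0,\dots,W_{L-2},b_{L-2}$, there is an $m\in\mathcal H(\ell,\mathcal P,C)$ with*
$$\inf_{f\in\mathcal F_\vartheta(\mathcal T)}\int_{[0,1]^d}|f-m|\,dx\ge S^{-\gamma p_{\min}-\delta}.$$

Part a) is the usual entropy bound. It shows that Theorem 2 a) is optimal for every $k$, up to a logarithmic factor, among all ways of placing that many trained parameters.

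Part b) cannot be obtained by counting all trained parameters, since the $r^2$ entries of $W_{L-1}$ are free. It shows that the error $O(r^{-2\gamma})$ for all $\ell$ and $d$ requires, for every $\varepsilon>0$, at least $r^{2/p_{\min}-\varepsilon}$ trained parameters *before* the last hidden matrix when $p_{\min}<2$. For Lipschitz components this is almost the size of a full matrix.

**Lemma 4.** *Let $1\le\alpha\le r^B$ and $A>0$. Consider a family of networks, or of functions computed by one neuron, obtained by varying at most $S\ge1$ parameters in $[-\alpha,\alpha]$. It has an $r^{-A}$-cover in the supremum norm on $[-a,a]^d$ consisting of at most $\exp(cS\ln r)$ of its members.*

**Proof.** Change each parameter by at most $\zeta$, and let $E_i$ be the largest resulting change in layer $i$. Then $E_1\le(da+1)\zeta$ and $E_{i+1}\le r\alpha E_i+(r+1)\zeta$, including for the output. So all changes are at most $c(r\alpha)^{L+1}\zeta$. Discretize the free parameters with a mesh $\zeta$ that is a sufficiently large negative power of $r$. ∎

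Fix $(p,K)\in\mathcal P$ with $p/K=\gamma$. Let $k,M\in\mathbb N$ with $kK\le d$, and let $x_1,\dots,x_k\in[0,1]^K$ be disjoint blocks of coordinates of $x$. For $z\in\{0,\dots,M-1\}^K$ put $Q_z=(z+[1/4,3/4]^K)/M$. For signs $\epsilon_{i,z}\in\{\pm1\}$ define
$$u_\epsilon(x)=\prod_{i=1}^k\sum_z\epsilon_{i,z}\mathbf 1_{Q_z}(x_i).$$
Integrals in this section are over $[0,1]^d$. We have $|u_\epsilon|\le1$ and $\int u_\epsilon^2=2^{-kK}$.

**Lemma 5.** *Let $t\ge2$, and let $\mathcal D$ be a set of at most $e^t$ measurable functions bounded by one. There are signs $\epsilon$ with*
$$\max_{\nu\in\mathcal D}\Big|\int\nu\,u_\epsilon\Big|\le e\,(t/M^K)^{k/2}.$$

**Proof.** Choose the signs independently and uniformly. Then
$$V_\nu=\int\nu u_\epsilon=\sum_{z_1,\dots,z_k}a_{z_1,\dots,z_k}\,\epsilon_{1,z_1}\cdots\epsilon_{k,z_k},\qquad|a_{z_1,\dots,z_k}|\le M^{-kK}.$$
Hence $\mathbf EV_\nu^2\le M^{-kK}$. The hypercontractive inequality [12, Theorem 9.21] states that a polynomial $V$ of degree at most $k$ in independent uniform signs satisfies $(\mathbf E|V|^t)^{1/t}\le(t-1)^{k/2}(\mathbf EV^2)^{1/2}$ for $t\ge2$. Consequently
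$$\mathbf E\max_\nu|V_\nu|\le\Big(\sum_\nu\mathbf E|V_\nu|^t\Big)^{1/t}\le e\,(t/M^K)^{k/2}.\qquad∎$$

**Proof of Theorem 3.** There are only $O(r^2)$ parameters, so we may assume $S=O(r^2)$.

Let $\varphi:\mathbb R^K\to[0,1]$ be smooth, supported in $(0,1)^K$ and equal to one on $[1/4,3/4]^K$. For a small constant $c'>0$, the following functions are admissible components:

- $c'M^{-p}\sum_z\lambda_z\varphi(My-z)$ with $|\lambda_z|\le1$, for the type $(p,K)$;
- $c'y^{(1)}\kappa(y)$ for any type, and $c'(y^{(1)}+y^{(2)})\kappa(y)$ for any type of order at least two;
- $c'\Delta^{p_{\min}}\cos(\pi y^{(1)}/\Delta)$ with $0<\Delta\le1$, for a type of smoothness $p_{\min}$.

Unused arguments are filled with the zero function.

a) Let $k=1$. Composing the first function with $\ell-1$ copies of $c'y^{(1)}\kappa(y)$ shows that
$$m_\epsilon=\Delta\sum_z\epsilon_{1,z}\varphi(Mx_1-z)\in\mathcal H(\ell,\mathcal P,C),\qquad\Delta=(c')^\ell M^{-p}.$$
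By Lemma 4, $\mathcal F_\vartheta(\mathcal T)$ has an $r^{-3\gamma}$-cover with at most $e^t$ elements, where $t=cS\ln r$. Take the smallest $M$ with $e(t/M^K)^{1/2}\le2^{-K-1}$. Then $\Delta\asymp(S\ln r)^{-\gamma}$.

Apply Lemma 5 to the functions $[f]_\Delta/\Delta$, with $f$ in the cover. Since $|m_\epsilon|\le\Delta$, each such $f$ satisfies
$$\int|f-m_\epsilon|\ge\int\big|[f]_\Delta-m_\epsilon\big|\ge\int\big(m_\epsilon-[f]_\Delta\big)u_\epsilon\ge2^{-K-1}\Delta .$$
As $r^{-3\gamma}=o(\Delta)$, this proves a).

b) Put
$$\delta'=\frac{\delta}{2\gamma p_{\min}},\qquad A=B+2+\gamma p_{\min}+\delta,\qquad M=\lceil S^{(1+\delta')/K}\rceil.$$
Let $k$ be the smallest power of two with $k\delta'/4\ge A$. We require $\ell\ge2+\log_2k$ and $d\ge kK$. These conditions depend only on $\mathcal P$, $B$ and $\delta$.

At level one use $k$ sums of bumps, with $\lambda_z=(1-\epsilon_{i,z})/2$ on the block $x_i$. Add them along a binary tree, pass the sum up to level $\ell-1$, and apply the cosine at the root with $\Delta=(c')^{\ell-1}M^{-p}$. This shows that
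$$m_\epsilon(x)=c'\Delta^{p_{\min}}\cos\Big(\pi\sum_{i=1}^k\sum_z\frac{1-\epsilon_{i,z}}2\,\varphi(Mx_i-z)\Big)$$
belongs to $\mathcal H(\ell,\mathcal P,C)$. Where $u_\epsilon\ne0$, the cosine equals $u_\epsilon$. Hence
$$\int m_\epsilon u_\epsilon=c'2^{-kK}\Delta^{p_{\min}}\ge c\,S^{-\gamma p_{\min}-\delta/2}. \tag{12}$$

The whole network may have about $r^2$ free parameters, but a *single* neuron of the last hidden layer depends on at most $S+r+1$ of them. By Lemma 4, the functions that these neurons can compute have an $S^{-A}$-cover which, together with the constant $1$, has at most $e^t$ elements, where $t=cS\ln r$.

For large $r$ we have $t/M^K\le S^{-\delta'/2}$. So Lemma 5 provides signs $\epsilon$ with $|\int\nu u_\epsilon|\le(e+1)S^{-A}$ for $\nu=1$ and for every such neuron $\nu$. Each $f\in\mathcal F_\vartheta(\mathcal T)$ is a linear combination of $r+1$ of these functions with coefficients bounded by $r^B$. Since $r\le S$,
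$$\Big|\int fu_\epsilon\Big|\le(e+1)(r+1)r^BS^{-A}=O(S^{-\gamma p_{\min}-\delta-1}).$$
Together with (12) and $\int|f-m_\epsilon|\ge\int(m_\epsilon-f)u_\epsilon$, this proves b). ∎

## 5 Proof of the main result

### 5.1 An auxiliary result on least squares estimates

We quote the following inequality from [8, Lemma 3]. A proof is given in the supplement of [1].

**Lemma 6.** *Assume that $\mathbf E\exp(c_1Y^2)<\infty$ and that $m$ is bounded. Let $\tilde m_n$ be the least squares estimate over a class $\mathcal F_n$, and let $\beta_n=c_4\ln n$ with $c_4$ sufficiently large. Let $\mathcal N_n$ be the covering number of $\mathcal F_n$ in the supremum norm on $\operatorname{supp}(X)$ at radius $1/(n\beta_n)$. Then, for $n>1$,*
$$\mathbf E\int\big|[\tilde m_n]_{\beta_n}-m\big|^2d\mathbf P_X\le\frac{c(\ln n)^2(\ln\mathcal N_n+1)}n+2\inf_{f\in\mathcal F_n}\int|f-m|^2d\mathbf P_X,$$
*where $c$ depends neither on $n$ nor on $\mathcal F_n$.*

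### 5.2 Proof of Theorem 1

We have $r_n\asymp n^{1/(4\gamma+2)}$ and therefore
$$r_n^2/n\asymp r_n^{-4\gamma}\asymp\phi_n .$$

Let $\mathcal F_n$ be the class in (2). For large $n$, truncation at $\beta_n$ does not change its members on $[-a,a]^d$. By Lemma 4, $\ln\mathcal N_n=O(r_n^2\ln n)$. So the first term in Lemma 6 is $O((\ln n)^3\phi_n)$.

For large $n$ the approximating networks of Theorem 2 are bounded by $C+1$ and thus lie in $\mathcal F_n$. With the frozen weights of Theorem 2 a) for $k=r_n$, the second term in Lemma 6 is $O(r_n^{-4\gamma})=O(\phi_n)$. This proves a).

With the frozen weights of Theorem 2 b), the second term is
$$O\big(r_n^{-2\gamma\min\{p_{\min},2\}}\big)=O\big(\phi_n+\phi_n^{p_{\min}/2}\big).$$
This proves b).

In c), at most $S=(d+L)r_n$ parameters before $W_{L-1}$ are trained. Theorem 3 b) with $\delta=\gamma\varepsilon$ and the Cauchy–Schwarz inequality give an $m\in\mathcal H(\ell,\mathcal P,C)$ such that every $f\in\mathcal F_\vartheta(\mathcal T)$ satisfies
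$$\int_{[0,1]^d}|f-m|^2dx\ge S^{-2\gamma p_{\min}-2\gamma\varepsilon}\ge c\,\phi_n^{p_{\min}/2+\varepsilon/2}\ge\phi_n^{p_{\min}/2+\varepsilon}$$
for large $n$. ∎

The first row of the table in Section 1.6 follows in the same way from Theorem 2 a) with $k=0$. The lower bounds in the first, third and fourth rows follow from Theorem 3 a). The idea of a fixed circuit that receives the description of a computation as data, which underlies Step 2 in Section 3, goes back to Valiant [18].
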